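# The Root Law: Limits of Bounded Monotone Shaping for Policy Gradient Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudo-rewards should help a reinforcement learning agent find sparse rewards without corrupting what it finally learns. Lidayan, Dennis and Russell address the second goal by paying the increments of a bounded, monotone increasing potential on the training history. We ask how much of the first goal these potentials can deliver to tabular softmax REINFORCE. Let $1/p_0$ be its expected exploration time without shaping, and let $H$ be the height of the potential times the step size. We prove that in every acyclic MDP, shaping can at best replace $1/p_0$ by its $O(1+H)$-th root, up to a polynomial in the horizon and the number of actions. This holds for all such potentials when $p_0$ is exponentially small in the horizon, and for every $p_0$ when single updates are small. We construct MDPs in which a root of order $H$ is attained. Finally, on a combination lock of length $N$, the best exploration time is $H^{(1+o(1))N/(2H)}$ for $1\ll H\ll N$, and a running maximum attains it.

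## 1 Introduction

An agent that never sees a reward has nothing to learn from, so designers add pseudo-rewards, which the agent may then pursue for their own sake. Lidayan et al. [1] propose a simple safeguard. They pay the change in a potential that depends on the whole training history, and call the result a BAMDP Potential-based shaping Function (BAMPF). Their Theorem 4.3 says that bounded, monotone increasing potentials eventually preserve approximate optimality. Examples include the number of states visited and the furthest displacement reached, and the latter speeds up a policy gradient method in their Mountain Car experiment.

That theorem does not say how large the speed-up can be. A potential may depend on the entire history, so it can simulate the learner and encode a solution of the MDP. One might hope that a good enough potential of fixed height makes exponentially hard exploration easy.

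We show that for REINFORCE it cannot. The reason is that a state's policy is trained only by payments made in or after the episode that discovers it. The edge of the explored region therefore moves a limited distance per unit of potential, and this distance grows only logarithmically with the number of episodes. We turn this observation into a lower bound for each individual MDP, which we call the *root law*.

Next, we show that the order of the root is attained. The construction uses MDPs with a hierarchy of second chances, each taught more slowly than the last. We finally determine the optimal rate on the combination lock. There the root is smaller by a logarithmic factor, and no potential improves on the leading exponent of the running maximum.

## 2 Background

### 2.1 Sparse-Reward Markov Decision Processes

We consider finite, undiscounted, episodic MDPs with one initial state and two terminal states, *goal* and *fail*. Transitions may be stochastic. The transition graph is acyclic, every episode has at most $N$ actions, and every state has at most $A\ge2$ actions. Any finite-horizon MDP becomes acyclic once the step index is added to the state.

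The only extrinsic reward is for reaching the goal. Let $V_0(s)$ be the probability that the uniform policy reaches the goal from $s$. Let $p_0\in(0,1)$ be its value at the initial state, and put $L=\log(1/p_0)$. Logarithms are natural.

### 2.2 Bounded Monotone BAMPFs

A potential $\phi$ is a function of the history of all episodes so far. A step that extends history $h$ to $h'$ earns pseudo-reward $\phi(h')-\phi(h)$. We call $\phi$ *monotone of height $B$* if it never decreases and never exceeds its initial value by more than $B$. It may depend on the MDP and on the learner in any way.

The height is the natural constant in the guarantee of [1]. If a policy maximizes an episode's expected shaped return, its extrinsic suboptimality is at most the expected rise of $\phi$ in that episode. An agent that always plays such policies therefore loses at most $B$ in expectation over all of training.

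### 2.3 Formulation of Shaped REINFORCE

The learner [2] has one logit per state and action, starts from $\theta_1=0$, and plays $\pi_\theta(a|s)\propto e^{\theta(s,a)}$. After each episode it updates every visited state by
$$
\theta(s_i,\cdot)\leftarrow\theta(s_i,\cdot)+\eta\,G_i\,\big(e_{a_i}-\pi_\theta(\cdot|s_i)\big),
$$
where $G_i$ is the shaped return from step $i$ onward and $e_a$ is a unit vector. We write
$$H=\eta B.$$
The *exploration time* $T_g$ is the first episode that reaches the goal. Without shaping the policy stays uniform until then, so $\mathbb E T_g=1/p_0$.

For a path $x$, let $P_\theta(x)$ be the product of its action and transition probabilities, and let $g_\theta(x)=\nabla_\theta\log P_\theta(x)$ be its *score*. Let $\xi_{t,j}$ be the score of the first $j$ steps of episode $t$ (of the whole episode if it is shorter). Let $w_{t,j}$ be $\eta$ times the pseudo-reward at step $j$. Before the first success, the update is
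$$
\theta_{t+1}=\theta_t+\sum_{j\le N}w_{t,j}\,\xi_{t,j},\qquad w_{t,j}\ge0,\qquad \sum_{t,j}w_{t,j}\le H. \tag{1}
$$
We call $\alpha_t=\sum_jw_{t,j}$ the *weight* of episode $t$.

**Definition 2.1 (Gentle Potential).** A potential is *gentle* if $\alpha_t\le1/N$ in every episode.

For example, this holds if pseudo-returns are at most $1$ and $\eta\le1/N$.

## 3 Bounded Monotone BAMPFs Take at Most a Root of the Exploration Time

### 3.1 The Root Law

**Theorem 3.1 (Root Law).** *Take any MDP as in Section 2.1 and any monotone potential of height $B$. If $\Pr(T_g\le T)\ge1/2$, then*
$$
T\ \ge\ \frac{(1/p_0)^{1/\kappa}}{\sqrt A\,(N+1)},
$$
*where*

*(a) $\kappa=4\big(1+H\sqrt{N/L}\big)$ is valid for every such potential, and*

*(b) $\kappa=72(1+H)$ is valid if the potential is gentle.*

*Proof sketch.* We cut training into phases that each spend a fixed amount of potential. States first seen in the current phase have had little training. For (a), we trace the first success back to a path with one segment per phase, and bound the expected number of such paths. For (b), we show that the largest value of $V_0$ among visited states grows by at most a polynomial in $A$, $N$ and $T$ per phase. See Appendices A.2 and A.3 for the full proofs. ∎

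Thus, if $p_0\le e^{-cN}$ and $A$, $c$ and $H$ are fixed, exploration remains exponential in $N$ under every bounded monotone BAMPF. For fixed $A$ and $c$, polynomial time requires $H=\Omega(N/\log N)$. Part (b) also covers MDPs whose difficulty is spread thinly over a much longer horizon. Neither bound depends on the number of states.

### 3.2 A Root of Order $H$ Is Attained

**Theorem 3.2.** *There is an absolute constant $C$ with the following property. For every $H\ge1$ and $\eta>0$, there are an integer $k$, deterministic MDPs $M_n$ with $N=kn$, $A=2^k$ and $p_0\le(3/4)^n$, and gentle monotone potentials of height $H/\eta$, such that*
$$
\Pr\big(T_g\le(1/p_0)^{C/H}\big)\to1\qquad\text{as }n\to\infty.
$$

*Proof sketch.* The MDP is a chain of $n$ blocks, and each block offers $k$ chances to pass. The potential teaches the chances from last to first, with geometrically weaker pressure. Its payment is an importance weight, chosen to move the logits along a prescribed curve. Each block's contribution to the log second moment of this weight has a bounded integral over training. Staggering the blocks then keeps the second moment at $e^{O(1+n/H)}$. See Appendix A.4 for the full proof. ∎

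Hence the largest root that gentle potentials can achieve is $\Theta(1+H)$.

## 4 The Running Maximum Is Optimal on a Combination Lock

The *lock* has $N$ states in a row, each with two actions. The correct action advances, reaching the goal from the last state, and the other action fails. So $p_0=2^{-N}$.

The *record potential* is $B/N$ times the largest number of states passed in any episode so far. It requires no knowledge of the correct actions. On the lock, it agrees up to an affine map with both the count of visited non-failure states and the unsmoothed maximum displacement, the two designs from [1] mentioned above.

**Theorem 4.1.** *Let $H>0$, and let $u>0$ solve $e^{-2Hu}=e^u-1$. On the lock, every monotone potential of height $B$ satisfies*
$$
\Pr(T_g\le T)\le Te^{-uN},
$$
*and the record potential satisfies*
$$
\mathbb ET_g\le2N\exp\Big(N\,\frac{1+\log(1+2H)}{2H}\Big).
$$
*Consequently, if $H\to\infty$ and $H=o(N)$, the least expected exploration time is $H^{(1+o(1))N/(2H)}$, and the record potential attains it.*

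*Proof sketch.* In $T$ episodes, the learner only passes prefixes whose probability is at least about $1/T$. Paying for such a prefix raises the sum of the logit differences by at most about $2\log T$ per unit of weight. Opening the lock requires this sum to be large. For the upper bound, each new record trains every earlier state. See Appendix A.5 for the full proof. ∎

The lock can therefore be opened in polynomial time exactly when $H=\Omega(N)$. For example, take $N=100$ and $\eta=1$. Every potential of height $1$ needs more than $10^{16}$ episodes to succeed with probability $1/2$. The record potential of height $100$ needs fewer than $5000$ in expectation.

## 5 Related Work

**Optimality-Preserving Shaping.** Ng et al. [3] introduced potential-based shaping, and Devlin and Kudenko [4] let the potential vary over time. Lidayan et al. [1] define the class we study, but give no bound on its speed-up. Forbes et al. [5] find empirically that several optimality-preserving conversions hinder learning in Montezuma's Revenge. Viteri et al. [6] analyze the exact maximizers of intrinsic objectives, whereas we analyze learning dynamics. Gupta et al. [7] prove that shaping can improve the sample complexity of optimistic model-based methods.

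**Hard Exploration for Policy Gradient.** Chains that defeat undirected exploration go back at least to Whitehead [8]. Agarwal et al. [9] and Li et al. [10] construct particular MDPs on which policy gradient stalls. To our knowledge, Theorem 3.1 is the first bound that applies to each MDP and to history-dependent shaping chosen with full knowledge of it.

**Ant Colony Optimization.** The closest earlier result is by Doerr et al. [11]. Their 1-ANT algorithm reinforces best-so-far bit strings at rate $\rho$, and its runtime on LeadingOnes is exponential in $1/(N\rho)$ over a range of $\rho$. This is the analogue of the record potential on the lock, with $N\rho$ in the role of $H$. So the idea that total reinforcement divides the exponent is theirs. They treat one reinforcement rule on specific functions, and leave the constant in the exponent undetermined. We treat all monotone potentials and all acyclic MDPs, and identify the leading constant on the lock.

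**Proof Techniques.** Inequality (4) is a version of the level-one inequality for Boolean functions [12]. The lower bound on the lock resembles Haldane's accounting of the cost of natural selection [13]. Theorem 3.2 is a form of policy teaching [14] that uses standard importance sampling.

## 6 Discussion

The height of a monotone potential bounds the total loss from reward hacking. We have shown that it also bounds the benefit to REINFORCE, with a matching construction. Although the guarantee of [1] holds at every scale, the scale must grow almost linearly with the horizon before an exponentially hard problem becomes easy at a fixed step size.

Our results concern tabular, undiscounted learners. They do not cover shared parameters, bootstrapped critics or normalized updates, and so they do not bound the PPO agent used in [1]. One gap also remains within our setting: we do not know whether the factor $\sqrt{N/L}$ in Theorem 3.1(a) can be removed for potentials that are not gentle.

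## A Proofs

### A.1 Preliminaries

Deleting the extrinsic reward from the update does not change $T_g$. We do so throughout, so that (1) holds in every episode. We write $|x|$ for the number of actions in a path and $\|\cdot\|$ for the Euclidean norm.

The score $g_\theta(x)$ has block $e_a-\pi_\theta(\cdot|s)$ for each step $(s,a)$ of $x$, and is zero elsewhere. No state repeats, so $\|g_\theta(x)\|^2\le2|x|$ and $\|g_0(x)\|^2\le|x|$. Since $\log P_\theta(x)$ is concave in $\theta$,
$$
P_{\theta+\Delta}(x)\le P_\theta(x)\,e^{\langle g_\theta(x),\Delta\rangle}. \tag{2}
$$

**Lemma A.1.** *Fix vectors $\theta$ and $v$. Let $x$ follow $\pi_\theta$ from any state until a stopping time. Then, for all $y>0$,*
$$
\mathbb E\,e^{\langle v,g_\theta(x)\rangle}\le e^{\|v\|^2/4},\qquad \Pr\big(\langle v,g_\theta(x)\rangle>\|v\|\sqrt y\big)\le e^{-y}.
$$

*Proof.* A step at $s$ contributes $v(s,a)-\mathbb E_{a'\sim\pi_\theta(\cdot|s)}v(s,a')$. This has conditional mean zero and lies in an interval of length at most $\sqrt2\|v(s,\cdot)\|$. By Hoeffding's lemma, its exponential has conditional mean at most $e^{\|v(s,\cdot)\|^2/4}$. Dividing by these factors gives a supermartingale. Their product along any path is at most $e^{\|v\|^2/4}$, because no state repeats. This proves the first bound, and Chernoff's method gives the second. ∎

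**Phases.** Fix $T$ and $\delta>0$, and put
$$K=\lfloor H/\delta\rfloor,\qquad \Lambda=\log\big(A(N+1)^2T^2\big).$$
Episode $t\le T$ belongs to phase $\lfloor\delta^{-1}\sum_{t'<t}\alpha_{t'}\rfloor\in\{0,\dots,K\}$. Its phase is known before it starts, and the earlier episodes of that phase have total weight less than $\delta$.

A nonterminal state is *old* in a phase if it is the initial state or was visited in an earlier phase. Other nonterminal states are *fresh*. Fresh states have zero logits when the phase begins.

Both parts of Theorem 3.1 amount to proving $L\le\kappa\Lambda/2$.

### A.2 Proof of Theorem 3.1(a)

For a path $x$ with $|x|\ge1$, let $E_k(x)$ be the event that all its interior states are fresh in phase $k$ and some episode of that phase traverses it.

**Lemma A.2.** *Conditional on all episodes before phase $k$,*
$$
\Pr(E_k(x))\le AT(1+NT)\,e^{\delta^2|x|/4}\,P_0(x).
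$$

*Proof.* We may assume that the interior states are fresh. Let $v$ be the score, at $\theta=0$, of $x$ without its first step. Then $\|v\|^2\le|x|$, and $v$ is supported on fresh states.

Let episode $t$ belong to the phase. The first action of $x$ is at most $A$ times as likely under $\pi_{\theta_t}$ as under the uniform policy. We apply (2) to the remaining steps. This bounds the conditional probability that episode $t$ traverses $x$ by $AP_0(x)e^{\langle v,\theta_t\rangle}$.

By (1), $\langle v,\theta_t\rangle$ is a nonnegative combination of the numbers $\langle v,\xi_{t',j}\rangle$ from earlier episodes of the phase. The coefficients sum to less than $\delta$, so
$$
e^{\langle v,\theta_t\rangle}\le1+\sum_{t'\text{ in phase }k}\ \sum_{j\le N}e^{\delta\langle v,\xi_{t',j}\rangle}.
$$
The phase of an episode is known before it starts. Lemma A.1 therefore bounds the expectation of the right side by $(1+NT)e^{\delta^2|x|/4}$. Summing over $t\le T$ finishes the proof. ∎

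Suppose $T_g\le T$. We build a path backward, starting with $s$ equal to the goal. Take the first episode that visited $s$, and let $k$ be its phase. Let $s'$ be the last state before $s$ in that episode that is old in phase $k$. The segment from $s'$ to $s$ satisfies $E_k$. If $s'$ is the initial state, stop. Otherwise $s'$ was first visited in a strictly earlier phase, and we repeat from $s'$.

This gives a path $x$ from the initial state to the goal. It is split into consecutive, possibly empty, segments $x^0,\dots,x^K$, and $E_k(x^k)$ holds for each nonempty segment.

Each path has at most $(N+1)^K$ such splittings, and the values $P_0(x)$ of these paths sum to $p_0$. The event $E_k(x^k)$ is determined by the end of phase $k$, so the bounds of Lemma A.2 multiply:
$$
\Pr(T_g\le T)\le p_0\,e^{\delta^2N/4}(N+1)^K\big(AT(1+NT)\big)^{K+1}\le\exp\Big(-L+\frac{\delta^2N}4+\Big(1+\frac H\delta\Big)\Lambda\Big).
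$$
Choose $\delta=\sqrt{L/N}$. If the left side is at least $1/2$, then
$$\tfrac34L\le\big(1+H\sqrt{N/L}\big)\Lambda+\log2.$$
Since $\Lambda\ge3\log2$, we get $L\le2(1+H\sqrt{N/L})\Lambda$. ∎

*Remark.* Suppose instead that each update is any linear combination of past scores $\xi_{t',j}$, and that the absolute coefficients sum to at most $H$ over training. The same proof applies with $2A$ in place of $A$: define phases by absolute weight and include both signs in Lemma A.2. After adjusting $H$, this covers mini-batches, momentum, and subtracting the mean return of a batch.

### A.3 Proof of Theorem 3.1(b)

Take $\delta=1$ and $y=2\Lambda$.

**Step 1: an escape probability.** Fix phase $k$. Let $v_k$ be the largest value of $V_0$ at an old state, and put
$$\Gamma=\{s:V_0(s)>e^{36\Lambda}v_k\}.$$
Consider the following auxiliary path. It starts at a uniformly random old state and takes a uniformly random action. It then follows $\pi_\theta$ until it meets $\Gamma$, an old state or a terminal state. Let $f(\theta)$ be the probability that it ends in $\Gamma$. For episodes $t$ of the phase, put $L_t=-\log f(\theta_t)$.

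At the start of the phase, all actions of the auxiliary path are uniform. The uniform policy reaches $\Gamma$ from an old state $s$ with probability at most $V_0(s)/(e^{36\Lambda}v_k)$, by the Markov property. So $L_t\ge36\Lambda$ at that time.

A real episode that enters $\Gamma$ has a last old state before it first does so. There are at most $NT$ old states. Hence
$$
\Pr(\text{episode }t\text{ enters }\Gamma\mid\text{past})\le ANT\,e^{-L_t}. \tag{3}
$$
If $f$ is identically zero, the phase cannot enter $\Gamma$. Otherwise $f$ is positive everywhere, which we assume in Steps 2 and 3.

**Step 2: the gradient of $\log f$ is small.** Condition on the episodes before $t$. Let $g$ be the score at $\theta_t$ of the auxiliary path without its first step. Let $Q$ be the law of this path conditioned on ending in $\Gamma$, and put $\bar g=\mathbb E_Qg$. By Jensen's inequality and Lemma A.1,
$$
e^{2\|\bar g\|^2}\le\mathbb E_Qe^{\langle2\bar g,g\rangle}\le e^{L_t}\,\mathbb Ee^{\langle2\bar g,g\rangle}\le e^{L_t+\|\bar g\|^2}.
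$$
Therefore
$$
\|\bar g\|^2\le L_t. \tag{4}
$$

Call episode $t$ *typical* if, for every $j\le N$,
$$
\langle\bar g,\xi_{t,j}\rangle\le\sqrt{L_ty}\qquad\text{and}\qquad\mathbb E_Q\langle g,\xi_{t,j}\rangle^2\le4Ny.
$$
For a given $j$, the first condition fails with probability at most $e^{-y}$, by (4) and Lemma A.1.

For the second, fix $g$ and put $Z=\langle g,\xi_{t,j}\rangle$. Lemma A.1 gives $\Pr(Z^2>2Nr)\le2e^{-r}$ for all $r>0$. Integrating this tail gives $\mathbb Ee^{Z^2/(4N)}\le3$. By Jensen's inequality, the same bound holds with $\mathbb E_QZ^2$ in place of $Z^2$. So the second condition fails with probability at most $3e^{-y}$.

Since $e^\Lambda\ge8NT$, all $T$ episodes are typical except with probability $4NTe^{-y}\le1/16$.

**Step 3: typical episodes change $L_t$ slowly.** Let $\Delta=\theta_{t+1}-\theta_t$. Gentleness gives $|\langle g,\Delta\rangle|\le2N\alpha_t\le2$. We use (2) and the inequality $e^z\le1+z+2z^2$ for $|z|\le2$ to get
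$$
\log\frac{f(\theta_{t+1})}{f(\theta_t)}\le\log\mathbb E_Qe^{\langle g,\Delta\rangle}\le\langle\bar g,\Delta\rangle+2\,\mathbb E_Q\langle g,\Delta\rangle^2.
$$
For a typical episode, (1) and Cauchy–Schwarz bound the right side by
$$
\alpha_t\sqrt{L_ty}+8N\alpha_t^2y\le\frac{\alpha_t}2(L_t+17y).
$$
Thus, within a phase, a typical episode multiplies $L_t+17y$ by at least $1-\alpha_t/2$. The earlier episodes of the phase have total weight below $1$, so these factors have product at least $1/2$. If all episodes are typical, then for every $t\le T$,
$$
L_t\ge\tfrac12(36\Lambda+17y)-17y=\Lambda.
$$

**Step 4: conclusion.** By (3), the probability that some episode with $L_t\ge\Lambda$ enters its phase's set $\Gamma$ is at most $ANT^2e^{-\Lambda}\le1/4$. So with probability at least $11/16$, no phase enters its set $\Gamma$.

On that event, induction from $v_0=p_0$ shows that every visited state satisfies $V_0\le p_0e^{36\Lambda(K+1)}$. If $\Pr(T_g\le T)\ge1/2$, this event intersects $\{T_g\le T\}$. The goal has $V_0=1$, so $L\le36(1+H)\Lambda$. ∎

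### A.4 Proof of Theorem 3.2

**The MDP.** A block has states $z_k,\dots,z_1$ and is entered at $z_k$. State $z_j$ has $2^j$ actions. One of them, *exit*, leads to the next block, or to the goal from block $n$. The others lead to $z_{j-1}$, or to failure from $z_1$. The uniform policy fails a block with probability $\prod_{j\le k}(1-2^{-j})>1/4$. Hence $p_0\le(3/4)^n$.

**The reference curve.** For $j\ge2$, put
$$
d_j=e_{\rm exit}-2^{-j}\mathbf 1,\qquad \varepsilon_j=4^{-j-2},\qquad D_j=\frac{(j+5)\log2}{\varepsilon_j}.
$$
Choose $k\ge2$ with $D_2+\dots+D_k\ge H$.

As a block's *age* increases from zero, it passes through stages $j=2,\dots,k$, where stage $j$ lasts $D_j$. During stage $j$, the reference logits of $z_j$ move from zero with velocity $\varepsilon_jd_j$. They are constant outside that stage. Under the reference logits, every action at $z_j$ always has probability at least $2^{-j}/33$. After stage $j$, the probability of not exiting there is at most $1/33$.

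We say the learner is *on track* if every logit at every $z_j$ with $j\ge2$ is within $1/4$ of its reference value. Its action probabilities at these states are then within a factor $2$ of the reference probabilities.

**The schedule.** Define
$$
c_j=132\cdot2^j\varepsilon_j^2+16^{2-j},\qquad C_0=\sum_{j\ge2}c_jD_j.
$$
The $c_j$ decrease and $c_2\le2$. Also $c_jD_j=O(j2^{-j})$, so $C_0$ is a finite absolute constant. Put
$$
\tau=2+\frac{2C_0n}H,\qquad m=\lceil Hne^\tau\rceil,\qquad\beta=\frac H{2nm}\le\frac{e^{-\tau}}{2n^2}.
$$
We run $nm$ episodes. Block $i$ is *active* from episode $(i-1)m+1$ onward, and each episode adds $\beta$ to the age of every active block. The ages of active blocks are spaced $H/(2n)$ apart and never exceed $H/2$.

**The potential.** Suppose the learner is on track, with current policy $\pi$. For an active block in stage $j$, let $\rho$ be the probability that $\pi$ reaches $z_j$ from the block's entrance. The states $z_i$ with $i>j$ have zero reference logits, so $\rho\ge1-\sum_{i>j}2^{1-i}\ge1/2$. In this block, define
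$$
\nu(\cdot|z_j)=\pi(\cdot|z_j)+\frac{\varepsilon_j}\rho d_j,\qquad\nu({\rm exit}|z_1)=1,
$$
and let $\nu=\pi$ at its other states. This is a valid policy, because $\pi(a|z_j)\ge2^{-j}/66$ and $\varepsilon_j/\rho\le1/128$. It passes every active block with certainty.

Let $Z$ be the likelihood ratio of $\nu$ to $\pi$ for the part of the episode inside active blocks. Then $\mathbb EZ=1$, and $Z=0$ unless all active blocks are passed. On the step that exits the last active block, raise $\phi$ by $w/\eta$, where
$$
w=\beta Z\,\mathbf 1\{\beta Z\le1/N\}.
$$
Payments stop permanently if the learner goes off track, if their total weight would exceed $H$, or after episode $nm$. The learner's logits are a function of the history, so this defines a gentle monotone potential of height $H/\eta$.

Inactive blocks receive no updates. At $z_1$ only the exit action is ever reinforced, so $\pi({\rm exit}|z_1)\ge1/2$ at all times.

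**The second moment.** Consider a block in stage $j$ while the learner is on track. Let $\chi^2$ be the chi-square divergence of $\nu(\cdot|z_j)$ from $\pi(\cdot|z_j)$. Since $\|d_j\|\le1$,
$$\rho\chi^2\le\frac{\varepsilon_j^2}{\rho}\cdot66\cdot2^j\le132\cdot2^j\varepsilon_j^2.$$
After a non-exit action at $z_j$, the probability $r$ of reaching $z_1$ is at most $(2/33)^{j-2}\le16^{2-j}$. The likelihood ratio at $z_1$ is at most $2$. The block's likelihood ratio therefore has second moment at most
$$
(1-\rho)+\rho(1+\chi^2)(1+r)\le(1+\rho\chi^2)(1+r)\le e^{c_j}.
$$
We have $\mathbb E_\pi Z^2=\mathbb E_\nu Z$, and the blocks are independent under $\nu$, so these moments multiply. The bound $c_j$ is nonincreasing in age, and the ages are $H/(2n)$ apart. Comparing the sum over blocks with an integral gives
$$
\mathbb EZ^2\le\exp\Big(c_2+\frac{2n}HC_0\Big)\le e^\tau. \tag{5}
$$

**The learner stays on track.** First ignore the cap on total weight. Let $\xi$ be the score of the part of the episode inside active blocks, so that the update is $w\xi$. At a state $s$ of an active block,
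$$
\mathbb E_\pi[Z\,\xi(s,\cdot)]=\Pr\nolimits_\nu(\text{visit }s)\,\big(\nu(\cdot|s)-\pi(\cdot|s)\big).
$$
In a block in stage $j$, this equals $\varepsilon_jd_j$ at $z_j$ and zero at every other $z_i$ with $i\ge2$. These are exactly the reference velocities.

Every coordinate of $\xi$ lies in $[-1,1]$. Up to the first time the learner goes off track, each logit's deviation from the reference is therefore the sum of three terms:

- A martingale, whose total variance is at most $nm\beta^2e^\tau\le H/(4n^2)$ by (5).
- A truncation error of at most $nm\cdot N\beta^2e^\tau\le kH/(4n)$, since $\beta Z\,\mathbf 1\{\beta Z>1/N\}\le N\beta^2Z^2$.
- An error of at most $2\beta$, from the episodes that straddle the two ends of that state's stage.

There are at most $2^{k+1}n$ logits, and $H$ and $k$ are fixed. Kolmogorov's maximal inequality and a union bound show that the learner stays on track with probability $1-O(1/n)$.

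The conditional means of the weights sum to at most $nm\beta=H/2$, and the same variance bound applies to their sum. So with probability $1-o(1)$ the cap is never reached either.

**Reaching the goal.** In episode $(n-1)m+1$ all blocks are active, so $Z>0$ implies success. If the learner is on track, (5) and Cauchy–Schwarz give
$$\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-\tau}.$$
From then on, nothing is paid until the goal is reached, so the policy stays fixed. The last $m$ episodes all fail with probability at most $(1-e^{-\tau})^m\le e^{-n}$.

Thus $T_g\le nm$ with probability $1-o(1)$. For large $n$ we have $\log(nm)\le3C_0n/H$, while $L\ge n\log(4/3)$. The theorem follows with $C=3C_0/\log(4/3)$. ∎

### A.5 Proof of Theorem 4.1

Let $x_i$ be the logit of the correct action at state $i$ minus that of the wrong action. Put
$$
q(x)=\frac1{1+e^x},\qquad\ell(x)=\log(1+e^{-x})\ge q(x).
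$$
The first $d$ states are passed with probability $\exp(-\sum_{i\le d}\ell(x_i))$. An update raises $x_i$ by $2\eta G_iq(x_i)$ if state $i$ was passed, and does not raise it otherwise.

**Lower bound.** Fix $0<\tau<uN$. Call an episode *lucky* if the states it passes have $\sum\ell(x_i)>\tau$. Such an episode must pass the shortest prefix with this property, so it has conditional probability at most $e^{-\tau}$.

An episode that is not lucky raises $\sum_ix_i$ by at most $2\alpha_t\tau$. If none of the first $T$ episodes is lucky, then $\sum_ix_i\le2H\tau$ throughout. Since $\ell$ is convex and decreasing,
$$
\sum_{i\le N}\ell(x_i)\ge N\ell(2H\tau/N)\ge N\ell(2Hu)=Nu>\tau.
$$
A successful episode would then be lucky, which is a contradiction. Hence $\Pr(T_g\le T)\le Te^{-\tau}$. Letting $\tau\uparrow uN$ proves the first claim.

**Upper bound.** Under the record potential, a wrong action has zero return and causes no update. When the record is $d<N$, we have $x_{d+1}=0$. For each $i\le d$, the values $\eta G_i$ received so far sum to $(d-i+1)H/N$.

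The function $\psi(x)=x+e^x-1$ is convex, with $\psi'=1/q$. Each update therefore raises $\psi(x_i)$ by at least $2\eta G_i$. It follows that $x_i\ge\psi^{-1}\big(2H(d-i+1)/N\big)$.

Put $X=\psi^{-1}(2H)\le\log(1+2H)$. Comparing the sum with an integral and using $\ell(x)\le e^{-x}$,
$$
\sum_{i\le d}\ell(x_i)\le\frac N{2H}\int_0^{2H}\ell(\psi^{-1}(b))\,db=\frac N{2H}\int_0^X(1+e^x)\,\ell(x)\,dx\le\frac{N(1+X)}{2H}.
$$
So each episode sets a new record with probability at least $\frac12e^{-N(1+X)/(2H)}$. At most $N$ records are needed, which proves the second claim.

**Asymptotics.** The first claim gives $\mathbb ET_g\ge e^{uN}/4$. As $H\to\infty$ we have $u\to0$, and the defining equation gives $2Hu\,e^{2Hu}\sim2H$. Hence $u\sim\log H/(2H)$.

Both exponents are therefore $(1+o(1))N\log H/(2H)$. When $H=o(N)$, this quantity grows faster than $\log N$, so the prefactors are negligible. ∎
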